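# The Memory Cost of Training an Infinite-Long Prefix

Claude

*Autonomous unpublished manuscript*

## Abstract

NTK-Attention replaces a prefix of length $m$ by a summary whose size does not depend on $m$, and then trains the summary. Small summaries are known to reproduce the forward pass of a prefix. We ask how large a summary must be to reproduce its *training*. Consider one attention head in a fixed dimension $d\ge4$, with bounded tokens, bounded data and a small constant error. We prove that $T$ steps of stochastic gradient descent (SGD) require $T\cdot\min\{m,2^{\Theta(T)}\}$ bits, and that this many suffice, up to constant factors. Thus the cost for an infinite-long prefix is exponential in the training time. After $O(\log m)$ steps, no summary improves on storing every token by more than a constant factor. The result holds for softmax and for each of its Taylor approximations of order at least two. At order one, $O(T)$ bits suffice at every length.

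## 1 Introduction

Prefix learning adapts a frozen transformer by training virtual tokens placed before the input [LL21]. Liang, Shi, Song and Yang [LSSY24] study prefixes whose length $m$ tends to infinity. With the polynomial method of [AS23], they show that the prefix matrix $P$ enters attention, up to a small error, only through two sums $Z$ and $k$. Their algorithm, NTK-Attention, discards $P$ and trains $(Z,k)$ in its place.

Their error bound concerns a single forward pass. A gradient step moves individual tokens, so it may depend on information that the forward pass ignores. This raises the question:

> *How much of a prefix must be kept in order to know what it will become under training?*

We allow any summary and any rule for using it. Our contributions are as follows.

- We prove that $T\cdot\min\{m,2^{\Theta(T)}\}$ bits are necessary and sufficient for $T$ steps (Theorem 3.1). For $T\ge C\log m$ the answer is $\Theta(mT)$. Yet at every step, the forward pass of the current prefix fits in $O(1)$ bits.
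- We show that moment matching extends the training horizon only logarithmically. Two prefixes can have the same $(Z,k)$ for all polynomial features of degree $g$, and differ by a constant after $O(\log g)$ steps (Corollary 3.2).
- We locate the transition at Taylor order two. At order one, prefix training induces an exact update on $(Z,k)$, valid at every length (Proposition 4.3).

### 1.1 Related Work

**Compressing the forward pass.** For bounded keys and queries, attention has summaries of size independent of the context length. Nearly matching bounds are given in [LAK26], and [CFI+26] treats the streaming model. These results concern our case $T=0$.

**Compressing training.** The closest work is the dynamical lottery ticket theorem of Wang, Luo, Poggio, Chuang and Ziyin [WLP+26]. By matching moments, they reduce $m$ neurons to $O(\log^d(m/\epsilon))$ weighted neurons with nearly the same training outcome. They assume an analyticity condition on the whole training map, which they expect to hold for a bounded number of steps. Their lower bound has order $\log^d m$. For prefixes, we show that after logarithmically many steps the requirement is $\Omega(m)$, even at constant error.

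**Closed training dynamics.** The works [MPG26, Tao26] ask when a gradient flow closes exactly on a reduced variable, and [Jen26] studies exact summaries of a data history. We count bits for approximate prediction, as a function of the training time.

**Tools.** Our upper bound uses the standard stability estimate of mean-field theory [MMN18]; see [GWB25] for improvements on structured tasks. Steering many points by Lie brackets of a few vector fields comes from ensemble control [AgS20, CLT20]. Counting states that separate within $T$ steps follows [Bow71].

## 2 Preliminary: Prefix Learning at Any Length

**Prefix attention.** As in [LSSY24, Section 3.1], we take a single query $x$ and omit the input's own key and value, whose weight vanishes as $m\to\infty$. The frozen key and value projections are the identity. We do not add the random signs and the factor $m$ used in their NTK analysis.

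A prefix is a probability measure $\mu$ on $\mathbb R^d$, and its tokens are the points of its support. It has length $m$ if it is the empirical measure of $m$ points, with repetitions allowed. Length $\infty$ permits any measure. Its output is
$$F_\mu(x):=\frac{\mathbb E_{p\sim\mu}[\sigma(\langle x,p\rangle)\,p]}{D_\mu(x)},\qquad D_\mu(x):=\mathbb E_{p\sim\mu}[\sigma(\langle x,p\rangle)].\tag{1}$$

The score function $\sigma$ is smooth and positive on $[-3/4,3/4]$. We call it *curved* if $\sigma'(0)>0$ and $\sigma''(0)>0$. Softmax, $\sigma=\exp$, is curved, as is its Taylor polynomial of any order $g\ge2$. For a Taylor polynomial, $\sigma(\langle x,p\rangle)=\phi(x)^\top\phi(p)$ for a finite feature map $\phi$. Then (1) is exactly $Z^\top\phi(x)/k^\top\phi(x)$, with $Z=\sum_i\phi(p_i)p_i^\top$ and $k=\sum_i\phi(p_i)$.

**Training.** An example is a pair $(x,y)$ with $\|x\|,\|y\|\le1$ in Euclidean norm. Fix $\eta\in(0,1]$. We take a gradient step on $\frac12\|F_\mu(x)-y\|^2$ with learning rate $\eta m$, the scaling under which tokens move by a finite nonzero amount as $m\to\infty$. With residual $r:=y-F_\mu(x)$, every token moves by
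$$p\mapsto p+\frac{\eta}{D_\mu(x)}\Big(\sigma(\langle x,p\rangle)\,r+\sigma'(\langle x,p\rangle)\,\langle r,p-F_\mu(x)\rangle\,x\Big).\tag{2}$$

A *program* is a finite sequence of examples, each used for one step. Its *token map* on $\mu$ is the composition of the maps (2) along the run from $\mu$. The run is *bounded* if all tokens have norm at most $1/2$ throughout.

**Definition 2.1 (Training memory).** $\mathsf{Mem}(m,T)$ is the least number of bits in which prefixes of length $m$ can be encoded with the following guarantee. A decoder receives the code, a program of at most $T$ steps, and a query of norm at most $1$. Whenever the run is bounded, it returns the output of the trained prefix within error $\epsilon$.

The encoder does not see the program. Neither side has any computational restriction.

## 3 Main Result: A Scaling Law for Training Memory

**Theorem 3.1 (Main result).** Let $\sigma$ be curved, $\eta\in(0,1]$ and $d\ge4$. There is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0]$, there are $c,C>0$ with
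$$c\,T\min\{m,2^{cT}\}\ \le\ \mathsf{Mem}(m,T)\ \le\ C\,T\min\{m,2^{CT}\}$$
for all $T\ge C$ and all $m\in\{2^5,2^6,\dots\}\cup\{\infty\}$.

*Proof sketch.* The upper bound follows by rounding (Section 4). For the lower bound, each token carries a public address, a private payload and a blank coordinate. Payloads occur with both signs, so training on the addresses does not depend on them.

For any threshold, a short program gathers the addresses on its two sides into two clusters. One output then contains a partial sum over the payloads. This output may differ between two prefixes by an exponentially small amount. One step copies the difference into the blank coordinate, and a two-step cycle amplifies it to a constant. The complete proof is in Appendices B–E. ∎

**Corollary 3.2.** In the setting of Theorem 3.1:

- **Part 1.** Suppose each prefix of length $m$ has a weighted surrogate with at most $m'$ tokens. Suppose that along each bounded run of at most $T$ steps, the surrogate stays bounded and its outputs are within $\epsilon_0/2$ of the original's. Then $m'=\Omega(\min\{m,2^{cT}\})$.
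- **Part 2.** Let $\sigma=\exp$ and $g\ge2$. There are two prefixes of length $O(g^3)$ that have the same $(Z,k)$ for every polynomial feature map of degree at most $g$. After the same $O(\log g)$ steps, with both runs bounded, their outputs at some query differ by more than $2\epsilon_0$.

**Discussion.** The memory grows exponentially until $T$ reaches order $\log m$. From then on, it is a constant number of bits per token per step. For Taylor orders $g\ge2$, the pair $(Z,k)$ describes the forward pass exactly, so the obstruction is unrelated to the approximation error of the features. NTK-Attention may still be a good fine-tuning method. The theorem rules out a general guarantee that it simulates the training of a long prefix.

## 4 Summaries That Attain the Bound

From now on, unspecified constants depend only on $\sigma,\eta,d$, and in upper bounds also on $\epsilon$.

### 4.1 General Score Functions

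Call $\nu$ *$h$-close* to $\mu$ if the Wasserstein distance $W_1(\mu,\nu)$ is at most $h$ and every token of $\nu$ is within $h$ of a token of $\mu$.

**Lemma 4.1 (Stability).** There is $C_0\ge1$ with the following property. Suppose a $T$-step run from $\mu$ is bounded, $\nu$ is $h$-close to $\mu$, and $C_0^Th\le1/4$. Under the same program the prefixes remain $C_0^Th$-close, and their outputs differ by at most $C_0^{T+1}h$.

*Proof.* On the ball of radius $3/4$, the integrands in (1) are Lipschitz and $\sigma$ is bounded below. Hence $D$ and $F$ differ by $O(h)$ between the two prefixes. The two maps (2) are Lipschitz on this ball and differ by $O(h)$. So one step multiplies the closeness by at most a constant, and we induct. ∎

**Proposition 4.2.** $\mathsf{Mem}(m,0)=O(1)$, and $\mathsf{Mem}(m,T)\le CT\min\{m,2^{CT}\}$ for $T\ge1$.

*Proof.* Take $h=2^{-C_1(T+1)}$ with $C_1$ a large integer. Rounding every token to a grid of mesh $h$ uses $O(m(T+1))$ bits.

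Alternatively, move the mass of each grid cell to its center. Round the positive masses to multiples of $h^{d+1}$, keeping their sum equal to one. This uses $O(h^{-d}\log(1/h))$ bits.

Either result is $O(h)$-close to $\mu$. The decoder trains it by (2), and Lemma 4.1 applies. ∎

### 4.2 First-Order Features

**Proposition 4.3.** If $\sigma(z)=1+z$, then $(Z,k)$ determines its own evolution under (2), and $\mathsf{Mem}(m,T)=O(T+1)$ uniformly in $m\le\infty$.

*Proof.* Here $\phi(p)=(1,p)$, so $(Z,k)/m$ consists of $\bar p=\mathbb E[p]$ and $S=\mathbb E[pp^\top]$. We have $D=1+\langle x,\bar p\rangle$ and $F=(\bar p+Sx)/D$. The map (2) is $p\mapsto Hp+f$, where
$$H=I+\frac\eta D(rx^\top+xr^\top),\qquad f=\frac\eta D\big(r-\langle r,F\rangle x\big).$$
Therefore
$$(\bar p,S)\mapsto\big(H\bar p+f,\ HSH^\top+H\bar pf^\top+f\bar p^\top H^\top+ff^\top\big).$$
On bounded runs $D\ge1/2$, so each step multiplies small errors by at most a constant. It suffices to store $O(T+1)$ bits of each entry. ∎

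## 5 Conclusion

A bounded prefix of any length can be evaluated from a constant number of bits. Predicting its training takes exponentially many bits in the number of steps, until every token must be stored. Among the Taylor approximations of softmax of positive order, only the first avoids this cost.

# Appendix

**Roadmap.** Appendix A states the limitations. Appendix B shows what attention can observe and which token motions SGD can produce. Appendix C builds the hard prefixes and splits their addresses. Appendix D amplifies small output differences. Appendix E completes the proofs.

## A Further Discussions

**Limitations.** The bounds are worst-case over prefixes and ordered training sequences. They do not assert that typical datasets, or full-batch descent on a fixed dataset, need this much memory. We do not determine the constant in the exponent, a numerical value of $\epsilon_0$, or the cases $d\le3$. The coordinatewise feature map used in the experiments of [LSSY24] does not have the form $\sigma(\langle x,p\rangle)$ and is not covered.

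## B Observing and Steering a Prefix

Define
$$\Psi_x^\mu(p):=\sigma(\langle x,p\rangle)\,(p-F_\mu(x))/D_\mu(x).$$
Then (2) is $p\mapsto p+\eta\nabla_p\langle r,\Psi^\mu_x(p)\rangle$. For $\|x\|\le1$ and $\|p\|\le1/2$, every derivative of $\Psi^\mu_x(p)$ in $(x,p)$ is bounded, and Lipschitz in $\mu$ with respect to $W_1$. These bounds are uniform over prefixes in the ball of radius $1/2$.

**Lemma B.1 (Cubic polynomials).** If $\sigma$ is curved and all prefixes lie in the ball of radius $1/2$, then:

- **Part 1.** Each polynomial of degree at most $3$ is a constant plus a linear combination of the coordinates of $\partial_x^\alpha\Psi_x^\mu|_{x=0}$, $|\alpha|\le2$. The coefficients are bounded uniformly in $\mu$.
- **Part 2.** For each $\theta>0$ there is $\theta'>0$ with the following property. If some moment of degree at most $3$ differs by at least $\theta$ between $\mu$ and $\nu$, then $\sup_{\|x\|\le1}\|F_\mu(x)-F_\nu(x)\|>\theta'$.

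*Proof.* **Proof of Part 1.** By the Leibniz rule, the $i$-th coordinate of this derivative is
$$\frac{\sigma^{(|\alpha|)}(0)}{\sigma(0)}\,p^\alpha p_i$$
plus a polynomial of degree at most $|\alpha|$ with bounded coefficients. The leading coefficient is nonzero, so we induct on the degree.

**Proof of Part 2.** We have $\mathbb E_\nu[\Psi_x^\mu]=D_\nu(x)(F_\nu(x)-F_\mu(x))/D_\mu(x)$. If $F_\mu=F_\nu$ on the unit ball, then $\Psi_x^\mu$ has mean zero under both measures. Differentiating at $x=0$ and applying Part 1 shows that their moments agree up to degree $3$.

The pairs with a moment gap of at least $\theta$ form a weakly compact set. On this set the supremum is continuous and positive, so it has a positive minimum. ∎

Let $U\subset\mathbb R^2$ be the open disc of radius $1/4$. Call a polynomial vector field $X$ *realizable* if the following holds. Take any $\theta>0$, compact $K\subset U$ and $\tau\in\mathbb R$ such that the flow of $X$ keeps $K$ in $U$ between times $0$ and $\tau$. Then every planar prefix in $K$ has a program that keeps $K$ in $U$ and whose token map is within $\theta$ of the time-$\tau$ flow in $C^1(K)$. The length of this program must be bounded *independently of the prefix*.

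**Lemma B.2 (Steering).** If $\sigma$ is curved, every linear combination of $a_1\partial_1$, $a_2\partial_2$ and $a_1^3\partial_1$ is realizable, where $(a_1,a_2)$ are the planar coordinates.

*Proof.* We use the usual Euler estimate. A composition of $\tau/h$ maps, each equal to $\mathrm{id}+hX$ up to $C^1$ error $|h|\theta$, is within $O(\theta+|h|)$ of the time-$\tau$ flow in $C^1(K)$. This follows from Grönwall's inequality for the trajectories and their Jacobians.

**Gradients of cubics.** Let $\deg f\le3$. Replace the derivatives in Part 1 of Lemma B.1 by finite differences. For each $\theta>0$, this gives fixed queries $x_1,\dots,x_s$ and vectors $r_i(\mu)=O_\theta(1)$ with
$$\Big\|\nabla f-\sum_{i=1}^s\nabla\langle r_i(\mu),\Psi^\mu_{x_i}\rangle\Big\|_{C^1(U)}\le\theta\quad\text{for all }\mu\text{ in }U.$$
Starting from the current prefix $\mu$, take $s$ steps with these queries. Choose the labels so that the residuals are $h\,r_i(\mu)/\eta$. For small $|h|$ these labels have norm at most $1$.

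The prefix moves by $O_\theta(|h|)$ during these steps. Hence their token map is $\mathrm{id}+h\nabla f$ up to $C^1$ error $|h|\theta+O_\theta(h^2)$. We repeat this $\tau/h$ times, choosing first $\theta$ and then $h$ small. So $\nabla f$ is realizable.

**Sums and brackets.** Realizable fields are closed under scalar multiplication. A fixed composition of realizable flows can be approximated by concatenating programs, each chosen on a compact neighborhood of the preceding image. In $C^1$,
$$e^{hX}e^{hY}=\mathrm{id}+h(X+Y)+O(h^2),$$
$$e^{-\sqrt hY}e^{-\sqrt hX}e^{\sqrt hY}e^{\sqrt hX}=\mathrm{id}+h[X,Y]+O(h^{3/2}).$$
By the Euler estimate, realizable fields form a Lie algebra.

**The cubic field.** The fields $a_1\partial_1$, $a_2\partial_2$, $a_1^2\partial_1$ and $a_2\partial_1+a_1\partial_2$ are gradients of polynomials of degree at most $3$. We compute
$$[a_1\partial_1,\ a_2\partial_1+a_1\partial_2]=a_1\partial_2-a_2\partial_1,$$
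$$[a_1^2\partial_1,\ a_1^i\partial_2]=i\,a_1^{i+1}\partial_2,\qquad [a_2\partial_1,\ a_1^2\partial_1]=2a_1a_2\partial_1.$$
Thus the algebra contains $a_2\partial_1$, $a_1a_2\partial_1$ and $a_1^i\partial_2$ for all $i\ge1$. Finally,
$$3\,[a_1^2\partial_2,\ a_1a_2\partial_1]-2\,[a_1^3\partial_2,\ a_2\partial_1]=a_1^3\partial_1.\qquad∎$$

## C Splitting the Addresses

Fix a power of two $b\le1/100$ so small that, on $[-b,b]$,
$$\sigma'>0,\qquad \sigma''>b\,|\sigma'''|,\qquad 26\,b^2(\sigma'/\sigma)^2\le1.\tag{3}$$
Write a token as $(a,w,v)\in\mathbb R^2\times\mathbb R\times\mathbb R$, for its address, payload and blank coordinate. Any further coordinates are zero in all tokens and examples, and they stay zero.

**Definition C.1 (Hard prefixes).** Let $\ell$ be a sufficiently large integer, and let $n$ be a power of two with $8\le n\le2^\ell$. For $i\in[n]$, put four tokens at the address $a^{(i)}=(b(2i-n)/n,\,0)$. They have $v=0$ and payloads $-w_i,0,0,w_i$. For $n/4+1<i\le3n/4$, choose
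$$w_i\in b+2^{-2\ell}\{0,1,\dots,2^\ell-1\}.$$
For all other $i$, set $w_i=b$. This gives a family $\mathcal H$ of $2^{\ell(n/2-1)}$ prefixes of length $4n$.

**Lemma C.2 (Splitting).** If the following conditions hold

- $n/4\le j\le3n/4$ and $N\ge\log_2n$,
- $\zeta_i:=\mathbf 1[i>j]-(1-j/n)$ for $i\in[n]$,

then there are a program of $O(N)$ steps and a vector $A\in\mathbb R^2$, with $b\le\|A\|\le5b$, that work as follows for every prefix in $\mathcal H$. The run is bounded, $w$ and $v$ are unchanged, and address $i$ ends within $2^{-N}$ of $\zeta_iA$.

*Proof.* **Reduction to the plane.** We use only queries and labels supported on the address coordinates. Since $v=0$ and $\mathbb E[w\mid a]=0$, the residual is supported there too. So (2) changes only $a$, exactly as it would for the planar prefix of addresses, and these conditions persist. That planar prefix is the same for all of $\mathcal H$.

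The example $(0,y)$ translates every token by $\eta r$. Hence each translation used below takes $O(1)$ steps and is exact.

**The target map.** Measure lengths in units of $b$, and let $K=[-4,4]\times[-1,1]$. The field $(a_1-a_1^3)\partial_1-\kappa a_2\partial_2$, with $\kappa>0$, is realizable, and its forward flow preserves $K$. Its time-$\tau$ map is $(\varphi(a_1),e^{-\kappa\tau}a_2)$, where
$$\varphi(z)=z\big/\sqrt{e^{-2\tau}+(1-e^{-2\tau})z^2}.$$
This function is odd, increasing, and concave for $z>0$. Fix $\tau$ so large that
$$|\varphi|\le1.1,\qquad \varphi(z)\ge\min\{3z,0.9\}\ \text{ for } z\ge0,\qquad \varphi'(z)\le1/4\ \text{ for }|z|\ge0.8.$$
Let $\rho:=\min_{[-4,4]}\varphi'>0$. Fix $\kappa$ with $e^{-\kappa\tau}\le\rho/2$, and set $\theta:=\min\{\rho/10,1/100\}$.

A *round* first translates horizontally, so that addresses $j$ and $j+1$ have first coordinates $-h$ and $h$ for some $h>0$. It then applies the target map with $C^1(K)$ error at most $\theta$, using Lemma B.2. A round takes $O(1)$ steps and ends in $[-2,2]\times[-1,1]$. So the next translation stays in $K$, and $h\le2$.

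**Order is preserved.** Suppose two addresses differ by $(\Delta_1,\Delta_2)$ with $|\Delta_2|\le\Delta_1$, as holds initially for each pair in increasing order. The approximation error changes the difference of their images by at most $2\theta\Delta_1$. The new differences therefore satisfy
$$|\Delta_2'|\le(\rho/2+2\theta)\Delta_1<(\rho-2\theta)\Delta_1\le\Delta_1'.$$
Thus the order and the inequality $|\Delta_2|\le\Delta_1$ persist.

**The gap opens and the sides contract.** One round changes $h$ to at least $\varphi(h)-2\theta h\ge\min\{2h,0.8\}$. Initially $h=1/n$, so $h\ge0.8$ after $\log_2n$ rounds and from then on. Each later round multiplies horizontal distances within either side by at most $1/4+2\theta\le1/2$. After $N+3$ further rounds, each side has diameter at most $2^{-N}$.

Return to the original units. Let $A$ be the position of address $j+1$ minus that of address $j$. Then $1.6b\le\|A\|\le5b$. A final translation moves address $j$ to $\zeta_jA$, and hence address $j+1$ to $\zeta_{j+1}A$. ∎

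Given $j$ and $A$, the *collapsed version* of a prefix in $\mathcal H$ is obtained by putting address $i$ exactly at $\zeta_iA$. It has mean zero. Let $x^*:=(e_w+e_v)/2$, where $e_w,e_v$ are coordinate vectors.

**Lemma C.3 (A visible difference).** For any two distinct prefixes in $\mathcal H$, there is $j\in[n/4,3n/4]$ with the following property. For every $A$ with $b\le\|A\|\le5b$, their collapsed versions $\mu,\mu'$ satisfy
$$2^{-4\ell}\le\|r\|\le O(2^{-\ell}),\qquad r:=F_\mu(x^*)-F_{\mu'}(x^*).$$
Moreover, $r_v=0$ and $r_a$ is a multiple of $A$.

*Proof.* Put
$$E_i:=\sigma(w_i/2)+2\sigma(0)+\sigma(-w_i/2),\qquad \omega_j:=\sum_{i>j}E_i\Big/\sum_{i}E_i.$$
The address part of $F_\mu(x^*)$ is $(\omega_j-1+j/n)A$, so $r_a=(\omega_j-\omega_j')A$.

For $i_0=n/4+1$, the value $E_{i_0}$ is the same for both prefixes, and
$$E_i=E_{i_0}\,\frac{\omega_{i-1}-\omega_i}{\omega_{i_0-1}-\omega_{i_0}}.$$
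Both differences are $\Theta(1/n)$. Hence, for $i_0<i\le3n/4$,
$$|E_i-E_i'|\le O(n)\max_{n/4\le j\le3n/4}|\omega_j-\omega_j'|.$$
By (3), $dE_i/dw_i$ is bounded below by a positive constant on $[b,2b]$. Some $w_i$ differs by at least $2^{-2\ell}$. So some $j$ gives $\|r\|=\Omega(2^{-2\ell}/n)\ge2^{-4\ell}$.

The upper bound holds because corresponding tokens are within $2^{-\ell}$. ∎

## D Amplifying a Small Difference

Fix $j$ and $A$. The *reference prefix* $\bar\mu$ is the collapsed prefix with every $w_i=b$. It has six clusters of equal tokens, each of mass at least $1/16$. Under $\bar\mu$, the variables $\zeta$ and $w$ are independent and centered, and $\mathbb E\zeta^2\ge3/16$.

We regard prefixes as lists of $4n$ tokens. A perturbation $\delta$ assigns a vector to each token. We write $\mathbb E$ for the average over the list, $\|\delta\|_\infty$ for the largest displacement, and $\|\delta\|_2^2:=\mathbb E\|\delta\|^2$.

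The *cycle* $G$ consists of the two examples
$$(e_v,\ b\,e_v),\qquad(-e_v,\ (\eta-1)b\,e_v).$$
Consider any prefix with mean zero and $v\equiv0$. By (2), the residuals are $be_v$ and $-be_v$, and the two steps translate it by $\eta be_v$ and back. Thus $G$ fixes every collapsed prefix.

**Lemma D.1 (Linearization).** Let $J$ be the derivative of $G$ at $\bar\mu$. There is a constant $\lambda>1$ such that:

- **Part 1.** If a function $q$ of the tokens is orthogonal to $1,\zeta,w$ under $\bar\mu$, then $\mathbb E[q\,(J\delta)_v]=\lambda\,\mathbb E[q\,\delta_v]$.
- **Part 2.** $\|J^u\delta\|_\infty\le6\lambda^u\|\delta\|_\infty$ for every integer $u\ge0$.

*Proof.* Consider either step of the cycle. It has query $se_v$ and residual $sbe_v$, with $s=\pm1$, and all tokens share one value $v_0$. Let $\gamma:=\sigma'(sv_0)/\sigma(sv_0)>0$ and $p_\perp:=(a,w,0)$.

The first-order change of the output is
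$$M\delta:=\mathbb E[\delta]+s\gamma\,\mathbb E[p_\perp\delta_v].$$
The adjoint of $M$ is $M^*z=z+s\gamma\langle z,p_\perp\rangle e_v$. In (2), the ratio $\sigma/D$ changes by $s\gamma(\delta_v-\mathbb E\delta_v)$, and $r$ changes by $-M\delta$. The quantity $\langle r,p-F\rangle$ vanishes at the base point and changes by
$$sb(\delta_v-\mathbb E\delta_v)-\langle M\delta,p_\perp\rangle.$$
So the derivative of this step is
$$J_s=I+2\eta\gamma b\,\Pi-\eta M^*M,\qquad \Pi\delta:=(\delta_v-\mathbb E\delta_v)e_v.$$
Here $\Pi$ is an orthogonal projection. By (3), $\|M\|^2\le1+\gamma^2\mathbb E\|p_\perp\|^2\le2$. Therefore $J_s$ is symmetric with spectrum in $[-1,\lambda_s]$, where $\lambda_s:=1+2\eta\gamma b$. Set $\lambda:=\lambda_+\lambda_-$.

**Proof of Part 1.** We have $M(qe_v)=0$ and $\Pi(qe_v)=qe_v$. Thus $qe_v$ is an eigenvector of each symmetric $J_s$, with eigenvalue $\lambda_s$.

**Proof of Part 2.** Split $\delta$ into its averages on the six clusters and a remainder. Functions that are constant on clusters are preserved by $J$ and satisfy $\|\cdot\|_\infty\le4\|\cdot\|_2$. This part contributes at most $4\lambda^u\|\delta\|_\infty$.

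On the remainder $M$ vanishes, so $J$ multiplies the $v$-coordinate by $\lambda$ and fixes the others. This part contributes at most $2\lambda^u\|\delta\|_\infty$. ∎

**Lemma D.2 (Amplification).** There is a constant $\epsilon_0>0$ such that, if $\mu,\mu'$ are as in Lemma C.3, some program of $O(\ell)$ steps has the following properties.

- It keeps both prefixes in the ball of radius $1/4$.
- Afterwards, their outputs at some query differ by more than $4\epsilon_0$.

*Proof.* **Writing the difference.** First use the example $(x^*,F_\mu(x^*))$. It leaves $\mu$ unchanged. On $\mu'$ its residual is $r$, and it produces a displacement $\delta^0$ with $\|\delta^0\|_\infty=O(\|r\|)$.

The tokens of $\mu'$ are within $2^{-\ell}$ of the reference tokens. Evaluating (2) at the latter gives
$$\delta^0_v=\frac{\eta}{2D_{\bar\mu}(x^*)}\Big(\alpha\,\zeta\,\sigma'(w/2)+\beta\,\psi(w)\Big)+O(2^{-\ell}\|r\|),\tag{4}$$
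where
$$\alpha:=\langle r_a,A\rangle,\qquad\beta:=r_w,\qquad\psi(w):=\sigma'(w/2)\big(w-F_{\bar\mu}(x^*)_w\big).$$
Since $r_a$ is a multiple of $A$, we have $\max\{|\alpha|,|\beta|\}=\Omega(\|r\|)$.

Consider the quadratic polynomials
$$q_1:=w\,\langle a,A\rangle/\|A\|^2,\qquad q_2:=w^2-b^2/2.$$
Under $\bar\mu$, we have $q_1=\zeta w$, and both are orthogonal to $1,\zeta,w$. By independence, $\mathbb E[q_1\psi(w)]=\mathbb E[q_2\,\zeta\sigma'(w/2)]=0$. Moreover,
$$\mathbb E[q_1\,\zeta\sigma'(w/2)]=\frac b4\,\mathbb E[\zeta^2]\,\big(\sigma'(b/2)-\sigma'(-b/2)\big)>0,$$
$$\mathbb E[q_2\,\psi(w)]=\frac{b^2}8\big(\psi(b)-2\psi(0)+\psi(-b)\big)>0.$$
The first inequality follows from $\sigma''>0$. The second follows from (3), which gives $\psi''(w)\ge\sigma''(w/2)-\frac b2|\sigma'''(w/2)|>0$ on $[-b,b]$.

Hence, by (4), there are a constant $c_1>0$ and $q\in\{q_1,q_2\}$ with
$$|\mathbb E[q\,\delta^0_v]|\ge c_1\|r\|,\tag{5}$$
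where $q$ is evaluated at the reference tokens.

**Repeating the cycle.** The cycle fixes $\mu$. Write $G^u(\mu'+\delta^0)=\mu'+\delta^u$ and $z_u:=\lambda^u\|r\|$.

The map $G$ is composed of averages and smooth maps applied to each token. Its second derivative is therefore bounded in $\|\cdot\|_\infty$, uniformly in $n$. Since $G(\mu')=\mu'$,
$$\|\delta^{u+1}-J\delta^u\|_\infty=O\big(\|\delta^u\|_\infty(\|\delta^u\|_\infty+2^{-\ell})\big).$$
By Part 2 of Lemma D.1, $\|J^u\delta^0\|_\infty\le C_2z_u$ for a constant $C_2$. Suppose that $\|\delta^i\|_\infty\le(C_2+1)z_i$ for all $i<u$. Propagating each error by the same lemma gives
$$\|\delta^u-J^u\delta^0\|_\infty\le O(1)\sum_{i<u}\lambda^{u-1-i}z_i(z_i+2^{-\ell})\le C_3z_u(z_u+u2^{-\ell}).\tag{6}$$

Fix a small constant $c_0$, and let $u^*$ be the largest $u$ with $z_u\le c_0$. By Lemma C.3, for large $\ell$ this index exists, $u^*=O(\ell)$, and $(u^*+1)2^{-\ell}\le c_0$. For $u\le u^*$, the right side of (6) is at most $2C_3c_0z_u\le z_u$. This closes the induction. It also keeps all tokens in the ball of radius $1/4$, including between the two steps of a cycle.

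**Reading the result.** Stop after $u^*$ cycles, and consider the mean of the cubic polynomial $q(p)\,v$. For the run from $\mu$ it is zero. For the run from $\mu'$, its absolute value is at least
$$\big|\mathbb E[q\,(J^{u^*}\delta^0)_v]\big|-O(c_0z_{u^*})\ \ge\ c_1z_{u^*}-O(c_0z_{u^*})\ \ge\ \frac{c_0c_1}{2\lambda}.$$
The initial bound uses (6) and the fact that the final tokens are within $O(c_0)$ of the reference tokens. The next step follows from (5) and Part 1 of Lemma D.1. The last step holds for small $c_0$, since $z_{u^*}>c_0/\lambda$.

The coefficients of $q$ are bounded, so some moment of degree at most $3$ differs by a constant. Part 2 of Lemma B.1 supplies $\epsilon_0$. ∎

## E Proofs of the Main Results

**Lemma E.1 (Separation).** There is a constant $C_4$ such that any two distinct prefixes in $\mathcal H$ can be separated in at most $C_4\ell$ steps. That is, both runs are bounded and the final outputs at some query differ by more than $2\epsilon_0$.

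*Proof.* Choose $j$ by Lemma C.3. Run the program of Lemma C.2 with $N=C_5\ell$. Each prefix is now $2^{-N}$-close to its collapsed version.

Next run the program that Lemma D.2 provides for the collapsed versions. Its length is $O(\ell)$, with a constant independent of $A$ and $N$. For large $C_5$, Lemma 4.1 shows that both actual runs stay in the ball of radius $1/2$. It also shows that their outputs are within $\epsilon_0$ of those of the collapsed runs. ∎

**Proof of Theorem 3.1.** The upper bound is Proposition 4.2. For the lower bound, set $\ell=\lfloor T/C_4\rfloor$ and $n=\min\{m/4,2^\ell\}$. Repeating all tokens equally often does not change a measure, so the members of $\mathcal H$ are prefixes of length $m$.

By Lemma E.1, no two of them can share a code when $\epsilon\le\epsilon_0$. Therefore
$$\mathsf{Mem}(m,T)\ge\log_2|\mathcal H|=\ell(n/2-1)\ge c\,T\min\{m,2^{cT}\}.\qquad∎$$

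**Proof of Corollary 3.2.**

**Proof of Part 1.** We may assume $m'\le2^T$. Round the surrogate's tokens to precision $h=2^{-C_1(T+1)}$, and its masses to precision $h/m'$ with total mass one. By Lemma 4.1, this is a summary with error $\epsilon_0$ and $O(m'T)$ bits. Now apply Theorem 3.1.

**Proof of Part 2.** Take $n=2^\ell$. In $\mathcal H$, only $a_1$ and $w$ are nonzero, and they are multiples of $b\,2^{-2\ell}$. There are $O(g^2)$ monomials of degree at most $g+1$ in these coordinates. The sum of each over the tokens takes at most $2^{O(g\ell)}$ values on $\mathcal H$. Hence there are at most $2^{O(g^3\ell)}$ moment vectors.

Choose $n=\Theta(g^3)$ with a large enough constant, so that $|\mathcal H|$ exceeds this number. Two members of $\mathcal H$ then share all these moments, and so share $(Z,k)$. Lemma E.1 separates them in $O(\ell)=O(\log g)$ steps. ∎
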